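\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\title{\textbf{Core--Halo Complexity Maximizers at Every Positive Escort Order:
Uniqueness and a Sharp Transition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized statistical complexity $C_q$ is the product of the exponential
Shannon entropy and the information energy of the escort distribution of order
$q$. For $q>1$, its maximizers on $N$ states are known to consist of one dominant
state and a uniform halo. We determine all global maximizers for every $q>0$ and
$N\ge2$. There are critical orders $1/\sqrt2=q_2>q_3>\dots>1/2$. Below $q_N$ the
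maximizers are the distributions that are uniform on their support. Above $q_N$
the maximizer has core--halo form and is unique up to permutation. The transition
is continuous for $N=2$ and discontinuous for $N\ge3$, and
$2q_N-1\sim\ln\ln N/\ln N$ as $N\to\infty$. For $q\ge1$ every local maximizer is
global. For probability densities, the complexity is unbounded exactly when
$q>1/2$. Under a bound on the ratio of the largest to the smallest positive value
of the density, we find the maximum and all maximizers in closed form for every
$q>0$.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} Statistical complexity, R\'enyi
entropy, Escort distribution, Core--halo structure, Rule of signs}

\tableofcontents

\section{Introduction}

A statistical measure of complexity is meant to be small for a perfect crystal and
for an ideal gas, and large for some of the states in between. Its maximizers show
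which kind of organization the measure rewards. One therefore wants to know their
shape, whether they are unique, and how they respond to the parameters of the
measure.

L\'opez-Ruiz, Mancini and Calbet \cite{LMC} defined complexity as entropy times
disequilibrium. The extremal distributions of their measure were studied by
Anteneodo and Plastino \cite{AP} and by Calbet and L\'opez-Ruiz \cite{CL}: at the
maximum one state dominates and the others are equally likely. Catal\'an, Garay
and L\'opez-Ruiz \cite{CGL} replaced the entropy by its exponential in order to
treat densities, and observed that the resulting measure is unbounded. Recently
Sharma \cite{Sharma} embedded that measure, as the case $q=1$, in the family
\[
C_q=e^{H_1}\,\frac{P_{2q}}{P_q^2},\qquad P_s=\sum_i w_i^s,
\]
where $H_1$ is the Shannon entropy. In terms of R\'enyi entropies,
\[
\ln C_q=H_1+(2q-2)H_q-(2q-1)H_{2q}.
\]
The Core--Halo Theorem of \cite{Sharma} states that for $q>1$ every global
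maximizer on $N$ states is a permutation of $(w_c,w_h,\dots,w_h)$ with $w_c>w_h$.
Uniqueness of the amplitude $w_c$ is asserted there, but it does not follow from
the root count on which the theorem rests, because the coefficients of the
stationary equation depend on the unknown distribution. For densities, the optimum
is described as a limit in which the core shrinks to measure zero.

A second line of work concerns the joint range of several entropies. Harremo\"es
and Tops{\o}e \cite{HT}, Berry and Sanders \cite{BS}, Harremo\"es \cite{Har}, and
Sakai and Iwata \cite{SI} established the extremal role of core--halo vectors. In
particular, when one R\'enyi entropy is fixed, such a vector maximizes those of
lower positive order. Fixing $H_{2q}$, one sees that these results already give a
core--halo maximizer of $C_q$ for $q\ge1$. The argument fails for $1/2<q<1$,
where $H_1$ and $H_q$ enter with opposite signs. The boundary of the joint range
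of three entropies is also known \cite{Har}. It consists of two-parameter families
that include vectors with three distinct positive values and vectors with empty
states, so it does not decide whether the core--halo form survives.

The aim of this paper is to solve the maximization problem for all $q>0$. It goes
beyond the work above in four ways. First, we show that the maximizers have
core--halo form for all $q$ above a critical order $q_N\in(1/2,1/\sqrt2]$, and
are uniform on their support below it. The structural part of the proof applies to
every functional $H_1-\lambda H_a-(1-\lambda)H_b$ with $0<a<1<b\le2$ and
$0<\lambda<1$. Second, we prove that the maximizer is unique up to permutation for
$q>q_N$, and that for $q\ge1$ there are no other local maximizers. Third, we
describe the transition at $q_N$ and find the large-$N$ behavior of $q_N$ and, for
fixed $q>1/2$, of the maximum and the core probability. Fourth, we show that the
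continuous problem has no maximizer for $q>1/2$, and we solve it exactly for
densities whose positive values have a bounded ratio.

Section~\ref{sec:concepts} fixes the notation, and Section~\ref{sec:var} gives the
optimality conditions. Section~\ref{sec:levels} shows that a maximizer has at most
two positive levels. Section~\ref{sec:mult} determines their multiplicities, and
Section~\ref{sec:unique} their ratio. The main theorems are stated and proved in
Section~\ref{sec:main}. Section~\ref{sec:cons} gives consequences and an example,
and Section~\ref{sec:concl} concludes. Two calculations are deferred to the
appendices.

\section{Necessary Concepts}\label{sec:concepts}

\subsection{Distributions and entropies}

Let $\Delta_N$ be the set of probability vectors $W=(w_1,\dots,w_N)$, where
$N\ge2$. For $s>0$ put
\[
P_s=\sum_i w_i^s,\qquad H_s=\frac{\ln P_s}{1-s}\quad(s\ne1),\qquad
H_1=-\sum_i w_i\ln w_i,
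\]
with $0\ln0=0$. The core--halo vectors are the permutations of
\begin{equation}
W_N(t)=\frac{(e^t,1,\dots,1)}{e^t+N-1},\qquad t>0.
\end{equation}

In the continuous setting, $\Omega\subseteq\mathbb R^d$ is a measurable set of
positive, possibly infinite, Lebesgue measure, and sums become integrals. A
probability density $\rho$ on $\Omega$ is \emph{admissible} at order $q$ if
$\int\rho|\ln\rho|$, $P_q$ and $P_{2q}$ are finite. Its \emph{contrast} is the
ratio of its essential supremum to its essential infimum on $\{\rho>0\}$. A
density of finite contrast is admissible at every order. Densities that agree
almost everywhere are identified.

The positive values of a vector or density are its \emph{levels}. It is
\emph{flat} if it has only one level. By the inequality between power means, $H_s$
is strictly decreasing in $s$ unless the distribution is flat.

\subsection{The complexity functional}

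We write
\begin{equation}
\Phi_q=\ln C_q=H_1+\ln P_{2q}-2\ln P_q .
\end{equation}
It is useful to regard $\Phi_q$ as a member of the family
\begin{equation}\label{eq:Psi}
\Psi=H_1+c_+\ln P_b-c_-\ln P_a,
\end{equation}
where $a,b,c_+,c_->0$ and
\[
\alpha=b-1,\qquad \beta=1-a,\qquad c_+\alpha+c_-\beta=1 .
\]
The last condition makes $\Psi$ vanish on flat distributions. The functional
$\Phi_q$ has $a=q$, $b=2q$, $c_+=1$ and $c_-=2$, so that $\alpha=2q-1$ and
$\beta=1-q$.

We call $\Psi$ \emph{interpolating} if $a<1<b\le2$. In that case
$\lambda=c_-\beta$ lies in $(0,1)$, we have $1-\lambda=c_+\alpha$, and
\[
\Psi=H_1-\lambda H_a-(1-\lambda)H_b .
\]
Thus $\Phi_q$ is interpolating exactly when $1/2<q<1$.

\begin{lemma}\label{lem:mono}
If $W\in\Delta_N$ is not flat, then $\Phi_q(W)$ is strictly increasing in $q>0$,
and $\Phi_{1/2}(W)<0$.
\end{lemma}

\begin{proof}
Let $\Lambda(s)=\ln P_s$. Then $\Lambda''(s)$ is the variance of $\ln w_i$ under
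the escort weights $w_i^s/P_s$, which is positive. Hence
$\partial_q\Phi_q=2\Lambda'(2q)-2\Lambda'(q)>0$. Also
$\Phi_{1/2}=H_1-H_{1/2}<0$.
\end{proof}

\subsection{Divided differences}

We write $F[y_0,\dots,y_n]$ for the divided difference of a smooth function, with
repeated nodes allowed; see \cite{deBoor}. The Hermite--Genocchi formula states
that
\begin{equation}\label{eq:HG}
F[y_0,\dots,y_n]=\int F^{(n)}(\theta_0y_0+\dots+\theta_ny_n)\,
d\theta_1\cdots d\theta_n,
\end{equation}
where the integral is over $\theta_i\ge0$ with $\theta_0+\dots+\theta_n=1$.

\section{Variational Formulation}\label{sec:var}

\subsection{The stationary equation}

The functional $\Psi$ is continuous on $\Delta_N$, so its maximum is attained. Let
$W$ be a local maximizer. Varying only the positive coordinates, we find a
constant $K$ such that every level of $W$ is a root of
\begin{equation}\label{eq:f}
f(x)=-\ln x-Ax^{-\beta}+Bx^{\alpha}+K,\qquad
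A=\frac{c_-a}{P_a}>0,\quad B=\frac{c_+b}{P_b}>0 .
\end{equation}
For $\Psi=\Phi_q$ this is, up to sign, the stationary equation of \cite{Sharma}.

\subsection{The second variation}

Let $\delta$ vanish outside the support of $W$ and satisfy $\sum_i\delta_i=0$. The
second derivative of $\Psi(W+\varepsilon\delta)$ at $\varepsilon=0$ equals
\begin{equation}\label{eq:hess}
\sum_i f'(w_i)\delta_i^2
+c_-\Bigl(\frac a{P_a}\sum_i w_i^{-\beta}\delta_i\Bigr)^2
-c_+\Bigl(\frac b{P_b}\sum_i w_i^{\alpha}\delta_i\Bigr)^2,
\end{equation}
with sums over the support. A local maximizer therefore satisfies
\begin{equation}\label{eq:second}
\boxed{\ \sum_i f'(w_i)\delta_i^2\le0\quad\text{whenever}\quad
\sum_i\delta_i=\sum_i w_i^\alpha\delta_i=0.\ }
\end{equation}
For $\Phi_q$ at the uniform vector, the expression \eqref{eq:hess} reduces to
\begin{equation}\label{eq:unif}
N(2q^2-1)\sum_i\delta_i^2 .
\end{equation}

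\section{Analysis of the Stationary Equation}\label{sec:levels}

\subsection{Orders at least one}

For $q\ge1$ we combine the root count of \cite{Sharma} with a standard
second-order test, used for instance in \cite[Lemma 4.2]{Shvets}.

\begin{proposition}\label{prop:large}
For $q\ge1$, every local maximizer of $\Phi_q$ on $\Delta_N$ is a permutation of
$W_N(t)$ for some $t>0$.
\end{proposition}

\begin{proof}
Moving mass $\varepsilon$ to an empty state raises $H_1$ by
$\varepsilon\ln(1/\varepsilon)+O(\varepsilon)$ and changes the other terms by
$O(\varepsilon)$. So a local maximizer has full support. By \eqref{eq:unif} it is
not uniform. The function
\[
x^{2-q}f'(x)=-x^{1-q}-(q-1)A+(2q-1)Bx^q
\]
is strictly increasing. By Rolle's theorem, $f$ has exactly two roots, and $f'>0$
at the larger one. If two coordinates $w_i,w_j$ were equal to that root, the
direction with $\delta_i=1$, $\delta_j=-1$ and all other entries zero would
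violate \eqref{eq:second}.
\end{proof}

\subsection{Exclusion of a third level}

In the interpolating case $f$ runs from $-\infty$ to $+\infty$ and can have three
roots. We show that a maximizer cannot occupy all three. The proof extracts signs
from an integral representation of divided differences. Related representations
appear in the work of Jozsa and Mitchison \cite{JM} on entropy as a function of
symmetric polynomials.

\begin{lemma}\label{lem:three}
Let $0<\alpha\le1$, $\beta>0$ and $A>0$. Suppose that
$f(x)=-\ln x-Ax^{-\beta}+Bx^\alpha+K$ vanishes at three distinct positive points
$x_1,x_2,x_3$. Then there is $\delta\in\mathbb R^3$ with
\[
\sum_j\delta_j=\sum_jx_j^\alpha\delta_j=0,\qquad \sum_jf'(x_j)\delta_j^2>0 .
\]
\end{lemma}

\begin{proof}
Put $z_j=x_j^\alpha$, $\gamma=\beta/\alpha$ and
\[
F(z)=f(z^{1/\alpha})=-\alpha^{-1}\ln z-Az^{-\gamma}+Bz+K .
\]
Since $F$ vanishes at the $z_j$, we have $F=\omega G$, where
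\[
\omega(z)=(z-z_1)(z-z_2)(z-z_3),\qquad G(z)=F[z_1,z_2,z_3,z].
\]
We first prove that
\begin{equation}\label{eq:G}
G>0,\qquad G'<0,\qquad G''>0\qquad\text{on }(0,\infty).
\end{equation}

The gamma integral gives
\[
F''(z)=\int_0^\infty s^2e^{-zs}k(s)\,ds,\qquad
k(s)=\frac1s\Bigl(\frac1\alpha-\frac{As^\gamma}{\Gamma(\gamma)}\Bigr).
\]
The function $k$ is positive before some point $s_0>0$ and negative after it. Let
$e_y(s)=e^{-ys}$ for $s>0$ and $e_y(s)=0$ otherwise. By \eqref{eq:HG}, for $n\ge2$
and positive nodes,
\begin{equation}\label{eq:conv}
F[y_0,\dots,y_n]=(-1)^n\int_0^\infty(e_{y_0}*\dots*e_{y_n})(s)\,k(s)\,ds,
\end{equation}
and the integral converges absolutely. With $\sigma=e_{z_1}*e_{z_2}*e_{z_3}$, this
shows that $\int\sigma k=F[z_1,z_2,z_3]=0$.

A convolution of integrable log-concave functions is log-concave \cite{Prekopa}.
Thus $\sigma$ is log-concave, and for each $v>0$ the ratio
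$\sigma(s-v)/\sigma(s)$ is positive and nondecreasing in $s>v$. Let $\tau$ be the
convolution of $j\ge1$ copies of $e_z$. Then
\[
R(s)=\frac{(\sigma*\tau)(s)}{\sigma(s)}
=\int_0^s\tau(v)\frac{\sigma(s-v)}{\sigma(s)}\,dv
\]
is strictly increasing. Consequently
\[
\int_0^\infty(\sigma*\tau)\,k\,ds
=\int_0^\infty\sigma(s)k(s)\bigl(R(s)-R(s_0)\bigr)\,ds<0 .
\]
Now $G'(z)=F[z_1,z_2,z_3,z,z]$ and $G''(z)=2F[z_1,z_2,z_3,z,z,z]$. The cases
$j=1,2,3$ and \eqref{eq:conv} therefore give \eqref{eq:G}.

Choose $\delta_j=1/\omega'(z_j)$. For any function $g$ we have
$\sum_jg(z_j)\delta_j=g[z_1,z_2,z_3]$. Taking $g=1$ and $g=z$ gives the two linear
conditions. Moreover $f'(x_j)=\alpha z_j^{1-1/\alpha}\omega'(z_j)G(z_j)$, so
\[
\sum_jf'(x_j)\delta_j^2=\alpha\,\bigl(z^{1-1/\alpha}G\bigr)[z_1,z_2,z_3].
\]
Because $\alpha\le1$, the factor $z^{1-1/\alpha}$ is positive, nonincreasing and
convex. By \eqref{eq:G}, its product with $G$ has a positive second derivative.
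The divided difference is therefore positive.
\end{proof}

Apply the lemma to three coordinates with distinct positive values, leaving the
others fixed. The result contradicts \eqref{eq:second}, which proves the following.

\begin{proposition}\label{prop:two}
A local maximizer of an interpolating functional on $\Delta_N$ has at most two
levels.
\end{proposition}

\section{Multiplicity Optimization}\label{sec:mult}

Two questions remain in the interpolating case: how many states carry each level,
and whether some states are empty. The argument of Proposition~\ref{prop:large}
cannot answer the second. Moving mass $\varepsilon$ to an empty state now
\emph{lowers} $\Psi$, by an amount of order $\varepsilon^a$. We use instead the
idea from \cite{Sharma} of treating the multiplicity as a real parameter. The sign
argument given there needs $q>1$, and Lemma~\ref{lem:psi} replaces it.

\subsection{The two-level functional}

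Consider a vector or density with levels $h$ and $he^t$, where $t>0$. Let
$p\in(0,1)$ be the total mass of the upper level. Then $H_1=-\ln h-pt$ and
$P_s=h^{s-1}(1-p+pe^{(s-1)t})$. The terms in $\ln h$ cancel in \eqref{eq:Psi}, and
$\Psi$ equals
\begin{equation}\label{eq:psi}
\boxed{\ \psi(p,t)=c_+\ln(1-p+pe^{\alpha t})-c_-\ln(1-p+pe^{-\beta t})-pt.\ }
\end{equation}
Note that $\psi(0,t)=\psi(1,t)=0$.

For the rest of this section $\Psi$ is interpolating. Define the positive
quantities
\[
V=\frac{e^{\alpha t}-1}{1-p+pe^{\alpha t}},\qquad
U=\frac{1-e^{-\beta t}}{1-p+pe^{-\beta t}} .
\]
With subscripts denoting partial derivatives, $V_p=-V^2$ and $U_p=U^2$, and
\begin{equation}\label{eq:der}
\begin{aligned}
\psi_p&=c_+V+c_-U-t, &\qquad \psi_{pp}&=c_-U^2-c_+V^2,\\
\psi_t&=p(1-p)\bigl[(1-\lambda)V-\lambda U\bigr], &
\psi_{ppp}&=2c_-U^3+2c_+V^3>0 .
\end{aligned}
\end{equation}

\subsection{The sign of the multiplicity derivative}

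\begin{lemma}\label{lem:psi}
Let $\Psi$ be interpolating, $t>0$ and $0<p<1$.
\begin{enumerate}
\item[(i)] The ratio $\psi(p,t)/(p(1-p))$ is strictly decreasing in $p$ and tends
to $\psi_p(0,t)$ as $p\to0$.
\item[(ii)] If $\psi\ge0$ and $p(1-p)\psi_p+\psi_t=0$ at $(p,t)$, then $\psi_p<0$
there.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The ratio is minus the divided difference of $\psi(\cdot,t)$ at $0,p,1$. It is
strictly decreasing by \eqref{eq:HG}, since $\psi_{ppp}>0$. The limit follows from
$\psi(0,t)=0$.

(ii) Suppose that $\psi_p\ge0$. Put
\[
\xi=\frac VU,\qquad \xi_0=\frac\alpha\beta,\qquad \xi_1=\frac\lambda{1-\lambda}.
\]
The hypothesis gives $\psi_t\le0$, that is, $\xi\le\xi_1$. If $\psi_{pp}\ge0$ at
$p$, then $\psi(\cdot,t)$ is strictly increasing on $[p,1]$. This contradicts
$\psi(p,t)\ge0=\psi(1,t)$. Hence $\psi_{pp}<0$, that is,
$\xi^2>c_-/c_+=\xi_0\xi_1$. Together these inequalities give
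\begin{equation}\label{eq:xi}
\xi_0<\xi\le\xi_1 .
\end{equation}

By \eqref{eq:der}, the equation $p(1-p)\psi_p+\psi_t=0$ reads $t=c_+bV+c_-aU$.
Also, the variable $p$ cancels from the sum
\[
\frac1V+\frac1U=\frac12\coth\frac{\alpha t}2+\frac12\coth\frac{\beta t}2
>\frac1t\Bigl(\frac1\alpha+\frac1\beta\Bigr).
\]
Multiplying by $t$, we obtain
\begin{equation}\label{eq:chi}
\chi(\xi)>\frac1\alpha+\frac1\beta,\qquad\text{where}\quad
\chi(x)=(c_+bx+c_-a)\Bigl(1+\frac1x\Bigr).
\end{equation}
The function $\chi$ is convex on $(0,\infty)$, and
\[
\chi(\xi_1)=\frac b\alpha+\frac a\beta=\frac1\alpha+\frac1\beta,\qquad
\chi(\xi_0)=\bigl(1+(1-\lambda)\alpha-\lambda\beta\bigr)
\Bigl(\frac1\alpha+\frac1\beta\Bigr).
\]
The inequality $\xi_0<\xi_1$ means that $(1-\lambda)\alpha<\lambda\beta$. So
$\chi\le1/\alpha+1/\beta$ on $[\xi_0,\xi_1]$, which contradicts \eqref{eq:xi} and
\eqref{eq:chi}.
\end{proof}

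\subsection{One core and a full halo}

\begin{proposition}\label{prop:inter}
Let $0<a<1<b\le2$ and $0<\lambda<1$. Every global maximizer of
$H_1-\lambda H_a-(1-\lambda)H_b$ on $\Delta_N$ is either flat or a permutation of
$W_N(t)$ for some $t>0$.
\end{proposition}

\begin{proof}
For real $r>0$ put $\varphi(r,t)=\psi(p,t)$ with $p=e^t/(e^t+r)$. A vector with
$m$ upper coordinates, $n$ lower coordinates and level ratio $e^t$ has
$\Psi=\varphi(n/m,t)$. We have
\[
\varphi_t=p(1-p)\psi_p+\psi_t,\qquad r\varphi_r=-p(1-p)\psi_p .
\]
Lemma~\ref{lem:psi}(ii) thus says that, for $t>0$,
\begin{equation}\label{eq:impl}
\varphi\ge0\ \text{ and }\ \varphi_t=0\quad\Longrightarrow\quad\varphi_r>0 .
\end{equation}
In the variable $\eta=e^{-t}$,
\[
\varphi=\ln(1+r\eta)-\frac{r\eta\ln\eta}{1+r\eta}
+c_+\ln\frac{1+r\eta^b}{(1+r\eta)^b}-c_-\ln\frac{1+r\eta^a}{(1+r\eta)^a}.
\]
Hence $\varphi$ extends continuously to $(0,\infty)\times[0,\infty]$, with value
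zero at $t=0$ and at $t=\infty$.

Let $W$ be a non-flat global maximizer, with value $M\ge0$. By
Proposition~\ref{prop:two} it has two levels. Let its parameters be $r_0=n/m$ and
$t_0$. Then $r_0\le N-1$, with equality only if $m=1$ and $n=N-1$. Maximality
gives $\varphi_t(r_0,t_0)=0$.

Suppose that $r_0<N-1$. By \eqref{eq:impl}, the maximum of $\varphi$ on the
compact set $[r_0,N-1]\times[0,\infty]$ exceeds $M$. It is therefore attained at a
point $(r_1,t_1)$ with $0<t_1<\infty$. There $\varphi>0$ and $\varphi_t=0$, so
\eqref{eq:impl} forces $r_1=N-1$. But then $\Psi(W_N(t_1))>M$, a contradiction.
\end{proof}

\section{Uniqueness of the Core Amplitude}\label{sec:unique}

\subsection{The amplitude equation}

We return to $\Phi_q$ and from now on set $r=N-1$. Along the core--halo family,
\begin{equation}\label{eq:curve}
\Phi_q(W_N(t))=\ln(r+e^t)-\frac{te^t}{r+e^t}+\ln(r+e^{2qt})-2\ln(r+e^{qt}).
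\end{equation}
Differentiation gives
\[
\frac d{dt}\Phi_q(W_N(t))=\frac{r\,E(t)}{(r+e^t)^2(r+e^{qt})(r+e^{2qt})},
\]
where
\begin{equation}\label{eq:E}
\boxed{\ E(t)=2q(e^{2qt}-e^{qt})(r+e^t)^2-te^t(r+e^{qt})(r+e^{2qt}).\ }
\end{equation}
Expanding the products shows that $E(t)=t\int e^{ut}\,d\mu(u)$ for the signed
measure $\mu=r^2\mu_0+r\mu_1+\mu_2$, where
\begin{equation}\label{eq:mu}
\begin{aligned}
\mu_0&=2q\,\mathbf 1_{[q,\,2q]}\,du-\boldsymbol\delta_1,\\
\mu_1&=4q\,\mathbf 1_{[1+q,\,1+2q]}\,du-\boldsymbol\delta_{1+q}
-\boldsymbol\delta_{1+2q},\\
\mu_2&=2q\,\mathbf 1_{[2+q,\,2+2q]}\,du-\boldsymbol\delta_{1+3q},
\end{aligned}
\end{equation}
and $\boldsymbol\delta_u$ is the unit mass at $u$. The total masses of
$\mu_0,\mu_1,\mu_2$ are $2q^2-1$ times $1,2,1$. Also
\begin{equation}\label{eq:J}
J:=\int(u-1)\,d\mu=q^2(3q-2)(r^2-1)+3q(2q^2-1)(r+1).
\end{equation}
Thus $E(t)/t$ extends continuously in $(q,t)$ to $t=0$, and
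\begin{equation}\label{eq:small}
e^{-t}E(t)/t=(2q^2-1)N^2+Jt+O(t^2)\qquad(t\to0).
\end{equation}
At the other end, \eqref{eq:E} gives
\begin{equation}\label{eq:big}
e^{-(2+2q)t}E(t)\longrightarrow2q\qquad(t\to\infty),
\end{equation}
uniformly for $q$ in compact subsets of $(0,1)$.

\subsection{Counting the zeros}

We use Laguerre's form of the rule of signs \cite{Laguerre}; see also
\cite[Part V]{PS}. A function has \emph{at most $k$ sign changes} if the line
splits into $k+1$ intervals, on each of which it is nonnegative throughout or
nonpositive throughout.

\begin{lemma}[Rule of signs]\label{lem:rule}
Let $T\not\equiv0$ be continuous, vanish for large $y$, and be $O(|y|)$ as
$y\to-\infty$. If $T$ has at most $k$ sign changes, then $\int T(y)e^{ty}\,dy$ has
at most $k$ zeros in $t>0$.
\end{lemma}

\begin{proof}
This is clear if $T$ has constant sign. Otherwise take a splitting with
alternating signs, and let $y_0$ be one of its division points. Multiplying the
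integral by $e^{-ty_0}$ and differentiating in $t$ replaces $T$ by $(y-y_0)T$, up
to a positive factor. This removes one sign change. Induction and Rolle's theorem
finish the proof.
\end{proof}

The measure $\mu$ itself changes sign too often to give a useful bound, so we
integrate it twice. For $t>0$ we have $e^{ut}=t^2\int(u-y)_+e^{ty}\,dy$, and hence
\begin{equation}\label{eq:T}
E(t)=t^3\int_{-\infty}^\infty T(y)e^{ty}\,dy,\qquad T(y)=\int(u-y)_+\,d\mu(u).
\end{equation}

\begin{proposition}\label{prop:unique}
Let $N\ge2$. The number of positive zeros of $E$ is at most three if
$1/2<q<1/\sqrt2$, at most two if $1/\sqrt2\le q<1$, and at most one if $q\ge1$.
For every $q>1/2$, there is at most one $t>0$ at which $E$ changes sign from
positive to negative.
\end{proposition}

\begin{proof}
Appendix~\ref{app:signs} shows that $T$ has at most three, two and one sign
changes in the respective ranges. Lemma~\ref{lem:rule} gives the bounds on the
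zeros. The last claim is immediate for $q\ge1$. For $q<1$, the function $E$ is
eventually positive by \eqref{eq:big}, so two changes from positive to negative
would require four zeros.
\end{proof}

When this point exists we call it $t_*=t_*(N,q)$. It is the only possible local
maximizer of \eqref{eq:curve} on $(0,\infty)$.

\section{The Core--Halo Theorem for All Positive Orders}\label{sec:main}

\begin{theorem}[Discrete distributions]\label{thm:disc}
There are numbers
\[
\frac1{\sqrt2}=q_2>q_3>q_4>\dots>\frac12
\]
such that the following hold on $\Delta_N$ for every $N\ge2$.
\begin{enumerate}
\item[(a)] If $0<q<q_N$, then $\max C_q=1$, and the global maximizers are exactly
the flat vectors.
\item[(b)] If $q>q_N$, then $\max C_q>1$. The function \eqref{eq:E} changes sign
from positive to negative at exactly one point $t_*>0$, and the global maximizers
are exactly the $N$ permutations of $W_N(t_*)$.
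\item[(c)] If $q=q_N$, then $\max C_q=1$. For $N=2$ the global maximizers are the
flat vectors, and $t_*(2,q)\to0$ as $q\downarrow q_2$. For $N\ge3$ they are the
flat vectors and the $N$ permutations of $W_N(t_*)$, and
$t_*(N,q)\to t_*(N,q_N)>0$ as $q\downarrow q_N$.
\item[(d)] If $q\ge1$, every local maximizer is a global maximizer.
\end{enumerate}
\end{theorem}

\begin{proof}
Propositions~\ref{prop:large}, \ref{prop:inter} and \ref{prop:unique} show that
\begin{equation}\label{eq:struct}
\text{for $q>1/2$, every non-flat global maximizer is a permutation of $W_N(t_*)$.}
\end{equation}

\emph{The threshold.} Let $M_N(q)=\max_{\Delta_N}\Phi_q$. This function is
continuous and nonnegative. By Lemma~\ref{lem:mono} it is nondecreasing and
vanishes for $q\le1/2$. By \eqref{eq:small} it is positive for $q>1/\sqrt2$. Let
$q_N\in[1/2,1/\sqrt2]$ be its largest zero.

If $q<q_N$ and $W$ is not flat, then $\Phi_q(W)<\Phi_{q_N}(W)\le0$. This proves
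(a). If $q>q_N$, no flat vector is a maximizer, so \eqref{eq:struct} and symmetry
prove (b). If $q\ge1$, Propositions~\ref{prop:large} and \ref{prop:unique} show
that every local maximizer is a permutation of $W_N(t_*)$. This proves (d).

As $q\downarrow q_N$, the numbers $t_*(N,q)$ stay bounded by \eqref{eq:big}. By
continuity, each positive limit point $\bar t$ gives a non-flat global maximizer
$W_N(\bar t)$ at $q=q_N$.

\emph{Two states.} Let $N=2$ and $q=1/\sqrt2$. The total mass of $\mu$ vanishes,
and so does $J$. From \eqref{eq:mu},
\[
\int\Bigl(u-1-\frac{3q}2\Bigr)^2d\mu=4\Bigl(\frac{q^2}{12}+\frac12\Bigr)-5q^2
=-\frac13 .
\]
Hence $E(t)=-t^3/6+O(t^4)$. So $E$ is negative near zero and positive near
infinity. A change from positive to negative would require three zeros, which
Proposition~\ref{prop:unique} excludes. By \eqref{eq:struct}, all maximizers are
flat. Thus $q_2=1/\sqrt2$, and there is no positive limit point $\bar t$. This
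proves (c) for $N=2$.

\emph{At least three states.} Let $N\ge3$. At $q=1/\sqrt2$ we have $J>0$, so
\eqref{eq:small} gives $M_N(1/\sqrt2)>0$. Hence $q_N<1/\sqrt2$. It follows that
$E(t)/t$ is negative in a neighborhood of $(q,t)=(q_N,0)$, so every limit point
$\bar t$ is positive. Since $\Phi_{q_N}(W_N(\bar t))=0$, Lemma~\ref{lem:mono}
gives $q_N>1/2$. Now \eqref{eq:struct} shows that $\bar t=t_*(N,q_N)$ and
completes (c).

\emph{Strict decrease.} We have already shown that $q_3<q_2$. For $N\ge3$, append
an empty state to the non-flat maximizer at $q=q_N$. The new vector has
$\Phi_{q_N}=0$. By \eqref{eq:struct} it is not a maximizer on $\Delta_{N+1}$. Thus
$M_{N+1}(q_N)>0$, and $q_{N+1}<q_N$.
\end{proof}

For the continuous problem, define
\begin{equation}\label{eq:Theta}
\Theta_q(t)=e^{(2q-1)t}-2e^{(q-1)t}+1-t .
\end{equation}
This is $\psi_p(0,t)$ for the functional $\Phi_q$.

\begin{theorem}[Continuous distributions]\label{thm:cont}
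Let $q>0$, and let $\Omega\subseteq\mathbb R^d$ have positive measure.
\begin{enumerate}
\item[(a)] If $q\le1/2$, every admissible density on $\Omega$ has $C_q\le1$, with
equality exactly for flat densities. If $q>1/2$, then $\sup C_q=\infty$, so no
admissible density is a global maximizer.
\item[(b)] Fix $\ell>0$, restrict $C_q$ to densities of contrast at most $e^\ell$,
and put $\Theta=\Theta_q(\ell)$. If $\Theta\le0$, the maximizers are exactly the
flat densities. If $\Theta>0$, they are exactly the densities with two levels in
the ratio $e^\ell$ whose upper level carries the mass
\[
p_*=\frac{2\Theta}{S+\sqrt{S^2+4\ell XY\Theta}}\in(0,1).
\]
Here $X=e^{(2q-1)\ell}-1$, $Y=e^{(q-1)\ell}-1$ and $S=XY+\ell(X+Y)$. In this case
\[
\max C_q=e^{-\ell p_*}\,\frac{1+Xp_*}{(1+Yp_*)^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Lebesgue measure has no atoms, so $\Omega$ contains disjoint sets of finite
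positive measure in any prescribed ratio. Hence every pair
$(p,t)\in(0,1)\times(0,\infty)$ is realized by a two-level density.

(a) For $q\le1/2$, write $\Phi_q=(H_1-H_q)+(1-2q)(H_{2q}-H_q)$. Both terms are
nonpositive, and the first is negative unless the density is flat. For $q>1/2$ and
$t>1$, equation \eqref{eq:psi} gives
\[
\psi(1/t,t)\ge\bigl(2q-1-2(q-1)_+\bigr)t-\ln t-1,
\]
which tends to infinity with $t$.

(b) The quantity $\Theta_q(\ell)$ increases with $q>0$, and
$\Theta_{1/2}(\ell)=2-2e^{-\ell/2}-\ell<0$. So for $q\le1/2$ the claim follows
from (a). Assume that $q>1/2$.

Let $h$ be the essential infimum of $\rho$ on $\{\rho>0\}$, and let $\nu$ be the
law of $\ln(\rho/h)$ under $\rho\,dx$. Then $\nu$ is a probability measure on
$[0,\ell]$, and
\[
\Phi_q=\mathcal F(\nu):=\ln\int e^{\alpha x}d\nu-2\ln\int e^{-\beta x}d\nu
-\int x\,d\nu .
\]
By weak compactness, $\mathcal F$ attains its maximum over all probability
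measures on $[0,\ell]$. Let $\nu$ be any maximizer.

We first show that $\nu$ has at most two support points, by a standard argument
for Chebyshev systems \cite{KS}. Put $g(x)=e^{-\beta x}$ if $q\ne1$, and $g(x)=x$
if $q=1$. A nontrivial combination of $1,e^{\alpha x},g$ has at most two real
zeros. So the vectors $(1,e^{\alpha x},g(x))$ at three distinct points are
linearly independent. Suppose that the support contains three points. A linear
combination $\zeta$ of the restrictions of $\nu$ to small disjoint neighborhoods
of them then satisfies
\[
\int d\zeta=\int e^{\alpha x}d\zeta=0,\qquad \int g\,d\zeta=1 .
\]
For small $|\varepsilon|$, the measure $\nu+\varepsilon\zeta$ is a probability
measure. The function $\varepsilon\mapsto\mathcal F(\nu+\varepsilon\zeta)$ is
strictly convex if $q\ne1$, and has slope $-1$ if $q=1$. Both cases contradict
maximality.

A one-point measure corresponds to a flat density and has $\mathcal F=0$. Suppose
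that $\nu$ has two atoms at distance $t\le\ell$, with mass $p$ on the upper one.
Then $\mathcal F(\nu)=\psi(p,t)\ge0$ and $\psi_p=0$. If $t<\ell$, then also
$\psi_t=0$. For $q<1$ this contradicts Lemma~\ref{lem:psi}(ii). For $q\ge1$, put
$\pi_s=pe^{st}/(1-p+pe^{st})$. Since $\pi_{2q-1}>\pi_{q-1}\ge p$,
\[
\psi_t=(2q-1)(\pi_{2q-1}-p)-(2q-2)(\pi_{q-1}-p)>0,
\]
which is again a contradiction. Hence $t=\ell$.

It remains to maximize $\psi(p,\ell)=\ln(1+Xp)-2\ln(1+Yp)-\ell p$ over
$p\in[0,1]$. Its derivative has the sign of
\[
Q(p)=\Theta-Sp-\ell XYp^2 .
\]
If $q\ge1$, then $Q$ is strictly decreasing for $p\ge0$. By Rolle's theorem it has
a root in $(0,1)$. So $\Theta>0$, and this root, which is $p_*$, is the unique
maximizer.

Now let $1/2<q<1$. If $\Theta\le0$, Lemma~\ref{lem:psi}(i) gives $\psi(p,\ell)<0$
on $(0,1)$, so only flat densities are maximizers. If $\Theta>0$, the maximum is
positive and is attained in $(0,1)$, at a point where $Q$ passes from positive to
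negative. Since $XY<0$, this is the smaller root of $Q$, which is again $p_*$.
\end{proof}

The case $q=1$ of this theorem is known. Part (a) is then the observation of
\cite{CGL}. In part (b), $C_1$ is the ratio of the arithmetic to the geometric
mean of $\rho$ under $\rho\,dx$, and the bound is Specht's ratio \cite{Specht}.

\section{Structural Consequences and Examples}\label{sec:cons}

\subsection{The critical order in large dimension}

\begin{proposition}\label{prop:qN}
Let $L=\ln(N-1)$. For all sufficiently large $N$,
\[
\frac{\ln(L-1)}L<2q_N-1<\frac{\ln L}{L-2\ln L}.
\]
In particular, $2q_N-1\sim\ln\ln N/\ln N$.
\end{proposition}

\begin{proof}
For the upper bound take $t=L-2\ln L$ and $2q-1=(\ln L)/t$. For large $N$ we have
$1/2<q<1$, and the core of $W_N(t)$ has mass $p<L^{-2}$. The middle term of
\eqref{eq:psi} is positive, and $\ln(1+x)\ge x-x^2/2$ for $x\ge0$. Therefore
\[
\psi(p,t)\ge\ln\bigl(1+p(L-1)\bigr)-pt\ge p\bigl(2\ln L-\tfrac32\bigr)>0,
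\]
so $q>q_N$.

For the lower bound take $q=q_N$. By the upper bound we may assume that $q\le2/3$,
so that $0<\alpha\le\beta$. Let $t=t_*(N,q_N)$ and $p=e^t/(e^t+r)$. Then
$\psi(p,t)=0$, whereas
\[
\psi(\tfrac12,t)=\ln\cosh\frac{\alpha t}2-2\ln\cosh\frac{\beta t}2<0 .
\]
Lemma~\ref{lem:psi}(i) gives $\Theta_q(t)>0$ and $p<1/2$. The latter means that
$t<L$. Since $\Theta_q(0)=\Theta_q'(0)=0$ and $\Theta_q'''>0$, the ratio
$\Theta_q(s)/s^2$ increases with $s>0$. Hence $\Theta_q(L)>0$, and so
$e^{(2q-1)L}>L-1$.
\end{proof}

\subsection{The maximum and the weight of the core}

The maximizer has the same shape on both sides of $q=1$, but it scales differently
with the dimension. The following is proved in Appendix~\ref{app:asym}.

\begin{proposition}\label{prop:asym}
Fix $q>1/2$, and let $w_c$ be the largest coordinate of a global maximizer on
$\Delta_N$. As $N\to\infty$,
\begin{align*}
w_c&\sim\frac{2q}{\ln N}, &
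\max C_q&\sim N^{2q-1}\Bigl(\frac{2q}{e\ln N}\Bigr)^{2q}
&&\text{if }\tfrac12<q\le1,\\
w_c&\sim\Bigl(\frac{q(q+1)}{N^{q-1}\ln N}\Bigr)^{1/(q+1)}, &
\max C_q&\sim N &&\text{if }q>1 .
\end{align*}
\end{proposition}

\subsection{Sharp entropy inequalities}

By Theorem~\ref{thm:disc}, for $q>0$ the inequality
\[
H_1\le(2-2q)H_q+(2q-1)H_{2q}
\]
holds throughout $\Delta_N$ if and only if $q\le q_N$. More generally, let
$0<a<1<b\le2$ and $0<\lambda<1$. By Proposition~\ref{prop:inter}, the inequality
$H_1\le\lambda H_a+(1-\lambda)H_b$ holds on $\Delta_N$ if and only if it holds
along the single curve $W_N(t)$.

\subsection{An example of metastability}

For $N\ge3$ and $q_N<q<1/\sqrt2$, the uniform vector is a strict local maximizer
by \eqref{eq:unif}, but it is not a global one. So part (d) of
Theorem~\ref{thm:disc} does not extend to all $q>q_N$. For example, take $N=1000$,
$q=2/3$ and $e^t=64$. Then \eqref{eq:curve} gives
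\[
C_{2/3}(W_{1000}(t))=\frac{1063\cdot1255}{1015^2}\;64^{-64/1063}\approx1.008,
\]
so $q_{1000}<2/3$.

\section{Conclusions and Future Perspectives}\label{sec:concl}

On $N$ states, the core--halo form of the maximizer of $C_q$ appears at a critical
order $q_N\in(1/2,1/\sqrt2]$. Above that order the maximizer is unique up to the
choice of the core state. With three or more states it appears at a positive
distance from the uniform vector, while the uniform vector is still locally stable.
As $N$ grows, $q_N$ decreases to $1/2$, which is also the order above which the
continuous problem is unbounded. A bound on the contrast restores a continuous
maximizer and determines its core mass explicitly.

Several questions are left open. We have no closed formula for $q_N$ when $N\ge3$.
The restriction $b\le2$ in Proposition~\ref{prop:inter} enters only in the last
step of Lemma~\ref{lem:three}, and we do not know whether it is needed. It would
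also be of interest to solve the continuous problem on a bounded domain when the
density is bounded only from above.

\appendix

\section{Sign changes of the integrated measure}\label{app:signs}

We prove the bounds on the sign changes of $T$ used in
Proposition~\ref{prop:unique}. Recall that $r\ge1$. By \eqref{eq:T}, the function
$T$ is continuous, $T'(y)=-\mu((y,\infty))$ away from the atoms, and $T''=\mu$ in
the sense of distributions. The negative part of $\mu$ is carried by the four
points $1$, $1+q$, $1+2q$, $1+3q$. So $T$ is convex between consecutive ones.

A \emph{pattern} such as $(+,-)$ lists weak signs on consecutive intervals from
left to right, where some intervals may be empty. A convex function on a closed
interval has pattern $(+,-)$ if it is nonpositive at the right endpoint. It has
pattern $(-,+)$ if it is nonpositive at the left endpoint.

\subsection{Orders between one half and one}

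For $1/2<q<1$ the points in \eqref{eq:mu} are ordered as
\[
q<1<2q<1+q<1+2q<2+q<1+3q<2+2q .
\]
Direct integration gives
\begin{align}
T(1+2q)&=-q(1-q)^2<0,\label{eq:T1}\\
T(1+q)&=q(q^2+2q-2)+rq(2q^2-1),\label{eq:T2}\\
T(y)&=J+(2q^2-1)N^2(1-y)+qr^2(y-q)_+^2\qquad(y\le1).\label{eq:T3}
\end{align}
Also $T\ge0$ on $[1+3q,\infty)$. By \eqref{eq:T1} and convexity, $T$ has pattern
$(-,+)$ on $[1+2q,\infty)$.

\paragraph{The case $1/2<q<1/\sqrt2$.}
By \eqref{eq:T3}, $T$ is increasing on $(-\infty,1]$, so it has pattern $(-,+)$
there. Both terms of \eqref{eq:T2} are negative. Hence $T$ has pattern $(+,-)$ on
$[1,1+q]$ and is negative on $[1+q,1+2q]$. The overall pattern is $(-,+,-,+)$.

\paragraph{The case $1/\sqrt2\le q<1$.}
Here $J\ge0$ by \eqref{eq:J}, so $T\ge0$ on $(-\infty,1]$. For $1<y<1+q$,
\[
T'(y)=-\mu((y,\infty))\le-(2q^2-1)(2r+1)\le0 .
\]
On $[1+q,1+2q]$ the function $T$ is convex and negative at the right endpoint.
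Consequently, if $T(y_0)\le0$ for some $y_0\in[1,1+2q]$, then $T\le0$ on
$[y_0,1+2q]$. The overall pattern is $(+,-,+)$.

\subsection{Orders at least one}

Let $q\ge1$, and write $T=r^2T_0+rT_1+T_2$ with $T_j(y)=\int(u-y)_+\,d\mu_j$.

Every tail $\mu_0((y,\infty))$ is nonnegative, so $T_0\ge0$. Also $T_0=0$ for
$y\ge2q$. The function $T_1$ vanishes for $y\ge1+2q$, and
\[
T_1(y)=2(2q^2-1)\bigl(1+\tfrac32q-y\bigr)>0\qquad(y\le1+q).
\]
The function $T_2$ is convex on $(-\infty,1+3q]$. It vanishes for $y\ge1+3q$,
because $2+2q\le1+3q$. Since $2+q\le1+2q$, we also have $T_2(1+2q)=q-q=0$.
Convexity now gives $T_2\ge0$ to the left of $1+2q$ and $T_2\le0$ to the right.

It follows that $T>0$ on $(-\infty,1+q]$ and $T\le0$ on $[1+2q,\infty)$. In
between, $T$ is convex and vanishes at the right endpoint. The overall pattern is
$(+,-)$.

\section{Asymptotics of the maximizer}\label{app:asym}

We prove Proposition~\ref{prop:asym}. Put $r=N-1$ and $L=\ln r$. By
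Proposition~\ref{prop:qN}, $q>q_N$ for large $N$. So the maximizer has the form
$(p,(1-p)/r,\dots,(1-p)/r)$ with $p=w_c$. For any vector of this form,
$H_1=\mathsf h(p)+(1-p)L$, where $\mathsf h\le\ln2$ is the binary entropy. Write
$D_q=P_{2q}/P_q^2$. This is the sum of the squared escort weights, so it is at
most the largest of them. In particular $D_q\le1$.

\paragraph{The case $1/2<q\le1$.}
With $y=pL$,
\[
Z:=r^{1-2q}L^{2q}C_q
=e^{\mathsf h(p)-y}\,
\frac{y^{2q}+(1-p)^{2q}L^{2q}r^{1-2q}}{\bigl(p^qr^{q-1}+(1-p)^q\bigr)^2}.
\]
Uniformly for bounded $y$, we have $Z=y^{2q}e^{-y}+o(1)$. The choice $y=2q$ shows
that $\liminf Z\ge(2q/e)^{2q}$ along the maximizers. Since $C_q\le2r^{1-p}$, the
maximizers satisfy $\limsup p\le2-2q<1$. The denominator is then bounded away from
zero, so $Z=O\bigl(e^{-y}(y^{2q}+1)\bigr)$, and $y$ must stay bounded. The
function $y^{2q}e^{-y}$ has its unique maximum at $2q$. Hence $y\to2q$ and
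$Z\to(2q/e)^{2q}$.

\paragraph{The case $q>1$.}
The choice $p=L^{-2}$ gives $H_1=L+o(1)$ and $D_q\to1$. Since $C_q\le N$, we
obtain $\max C_q\sim N$. The maximizers $W_N(t)$ must therefore satisfy
$H_1=L+o(1)$ and $D_q\to1$. The first condition gives $p\to0$, that is,
$e^t/r\to0$. The second gives $e^{qt}/r\to\infty$, because
$D_q\le e^{qt}/(e^{qt}+r)$. The equation $E(t)=0$ now becomes
\[
te^{(q+1)t}\sim2qr^2 .
\]
Hence $t\sim2L/(q+1)$ and $e^{(q+1)t}\sim q(q+1)r^2/L$. The formula for $w_c$
follows from $p\sim e^t/r$. \qed

\end{document}
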